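# An Elementary Proof of the Characterization of Testable Paradigms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A paradigm is a Borel set of laws for a sequence of outcomes drawn from a finite set. It is testable if tests that end in finite time can separate informed from strategic forecasters with arbitrarily small error. Pomatto showed that this happens exactly when priors on the closure of the paradigm can produce predictions whose total-variation distance from the paradigm is arbitrarily close to one.

This paper gives a short proof of that theorem, in its original generality and with the original constants. No minimax, separation or fixed-point theorem is invoked. The prior is obtained from a least-squares problem, and the test from a list of the finite-horizon events.

## 1 Introduction

A forecaster who passes a statistical test need not know anything about the data. If the test ends in finite time and is likely to accept the true law, whatever that law may be, then an ignorant forecaster can pass it by randomizing his report. One remedy is to require that forecasts belong to a given class of laws, called a *paradigm*.

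Pomatto (2017, 2021) determines when the remedy works. Consider a Bayesian observer whose prior is concentrated on the closure of the paradigm. The paradigm is testable if and only if the prior can be chosen so that the observer's prediction is as nearly singular as we wish to all the laws in the paradigm. His proof obtains the prior from Fan's minimax theorem, applied to a game in which both players randomize over laws. For the converse it constructs a likelihood-ratio test whose deadline varies with the report.

This paper proves the theorem by two elementary arguments.

To go from a test to a prior, fix finitely many reports. Under a given prior, the probability that a report is accepted may exceed the tolerated error. Choose the prior that minimizes the sum of the squared excesses. The first-order condition says that any remaining excesses, normalized to sum to one, form a strategy that manipulates the test. So none remain, and compactness extends the conclusion to all reports.

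To go from a prior to a test, list the events that depend on finitely many observations. Given a report, take the first event on which the report and the observer sharply disagree, and accept if that event occurs. The acceptance region is a countable union of rectangles. Measurability is then immediate, and the payoff of every strategy is an explicit series.

Two textbook results are used: the probability measures on a compact metric space form a compact set, and measurable sets can be approximated by sets in a generating algebra. The original proof uses both as well.

### 1.1 Related Literature

Foster and Vohra (1998) discovered that calibration can be achieved without knowledge of the process. Sandroni (2003) used a minimax argument to extend the phenomenon to general finite-horizon tests, and Olszewski and Sandroni (2009) studied restricted classes of laws. All three theorems below are due to Pomatto; only the proofs are at issue here. References to his numbering and arguments are to the 2017 version.

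I keep two ideas from his proof. The first is to look for a prior under which no report is likely to pass. The second is to deduce nonmanipulability by averaging over such a prior.

The existence of that prior is a statement of minimax type, and the device used here to prove it directly is classical. Sums of squared positive parts were used in the study of zero-sum games by Brown and von Neumann (1950); see also Nikaidô (1959). Randomizing in proportion to positive excesses is familiar from Blackwell's (1956) approachability and from the regret matching of Hart and Mas-Colell (2000). The reduction to finitely many constraints by compactness is also standard.

Total variation plays a similar role in ordinary hypothesis testing, through a theorem of Le Cam presented by Kraft (1955). Larsson, Ramdas and Ruf (2026) extend that theorem to undominated hypotheses, using Fan's theorem. In their problem the hypotheses are fixed in advance and there is no strategic report.

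## 2 Basic Definitions

Let $X$ be a finite set of outcomes, and give the space of paths $\Omega=X^\infty$ the product topology. The history $\omega^n$ is the set of paths that agree with $\omega$ up to time $n$. Histories of length $n$ generate a finite algebra $\mathcal F_n$. The union
$$\mathcal A=\bigcup_n\mathcal F_n$$
is a countable algebra, and it generates the Borel $\sigma$-algebra $\mathcal B$.

For a compact metrizable space $K$, write $\Delta(K)$ for its Borel probability measures, with the weak* topology. Write $\delta_x$ for the point mass at $x$. Elements of $\Delta(\Omega)$ are called *laws*, and their total-variation distance is
$$\|P-Q\|=\sup_{E\in\mathcal B}|P(E)-Q(E)|.$$

### 2.1 Tests and Strategies

A *test* is a Borel function $T:\Omega\times\Delta(\Omega)\to[0,1]$. The number $T(\omega,P)$ is the probability that the report $P$ is accepted on the path $\omega$. The test is *nonrandomized* if its values lie in $\{0,1\}$. It is *finite* if each function $T(\cdot,P)$ is $\mathcal F_n$-measurable for some $n$, which may depend on $P$.

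A *strategy* is a distribution $\zeta\in\Delta(\Delta(\Omega))$ over reports. When the data follow the law $R$, a forecaster who uses $\zeta$ passes with probability $E_{R\otimes\zeta}[T]$.

### 2.2 Testable Paradigms

A *paradigm* is any Borel set $\Lambda\subseteq\Delta(\Omega)$. Its weak* closure is $\overline\Lambda$.

**Definition 1** *Fix a paradigm $\Lambda$ and $\varepsilon>0$. A test $T$*

1. does not reject the truth with probability $1-\varepsilon$ *if $E_P[T(\cdot,P)]\ge 1-\varepsilon$ for all $P\in\Lambda$;*
2. *is* $\varepsilon$-nonmanipulable *if each strategy $\zeta$ satisfies $E_{R\otimes\zeta}[T]\le\varepsilon$ for some $R\in\Lambda$.*

*The paradigm is* $\varepsilon$-testable *if some finite test has both properties. It is* testable *if it is $\varepsilon$-testable for all $\varepsilon>0$.*

## 3 Characterization

An observer with prior $\mu\in\Delta(\overline\Lambda)$ predicts according to the law
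$$Q_\mu(E)=\int R(E)\,d\mu(R),\qquad E\in\mathcal B.$$

**Theorem 1 (Pomatto)** *Let $\Lambda$ be a paradigm and let $\varepsilon>0$.*

*(i) If $\Lambda$ is $\varepsilon$-testable, then some $\mu\in\Delta(\overline\Lambda)$ satisfies $\|Q_\mu-P\|\ge1-2\varepsilon$ for all $P\in\Lambda$.*

*(ii) If some $\mu\in\Delta(\overline\Lambda)$ satisfies $\|Q_\mu-P\|>1-\varepsilon$ for all $P\in\Lambda$, then $\Lambda$ is $\varepsilon$-testable by a nonrandomized test.*

*Consequently, $\Lambda$ is testable exactly when, for each $\varepsilon>0$, some $\mu\in\Delta(\overline\Lambda)$ satisfies $\|Q_\mu-P\|\ge1-\varepsilon$ for all $P\in\Lambda$.*

The last sentence is Pomatto's Theorem 1. Parts (i) and (ii) record the constants given by his proof. The complete argument is in Appendix A.2.

To see the idea behind (i), restrict attention to finitely many reports. Let $a_P\ge 0$ be the amount by which the acceptance probability of $P$ under $Q_\mu$ exceeds $\varepsilon$. If these excesses are not all zero, a forecaster can report each $P$ with probability proportional to $a_P$. Some law $R\in\Lambda$ defeats this strategy, and moving a little prior mass to $R$ lowers $\sum_P a_P^2$. Hence at a prior that minimizes this sum every excess is zero.

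## 4 Nonmanipulable Tests

The test behind (ii) is as follows. Enumerate $\mathcal A$, without repetition, as $A_1,A_2,\dots$. Reject every report outside $\Lambda$. Given $P\in\Lambda$, find the first $k$ such that
$$P(A_k)-Q_\mu(A_k)>1-\varepsilon, \tag{1}$$
and accept if $A_k$ occurs.

An informed forecaster is confident that this event will occur, and the observer is confident that it will not. So the observer expects every strategy to fail. Since his prediction is an average of laws in $\overline\Lambda$, every strategy is likely to fail under one of those laws and, by continuity, under a law in $\Lambda$.

Likelihood ratios play no part in this argument. They can be recovered afterwards, by replacing $A_k$ with the best event of the same horizon. This gives Pomatto's Theorem 2.

**Theorem 2 (Pomatto)** *Let $\Lambda$, $\varepsilon$ and $\mu$ be as in Theorem 1(ii). One can choose positive integers $(n_P)_{P\in\Lambda}$ so that the indicator of*
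$$\{(\omega,P):P\in\Lambda\text{ and }P(\omega^{n_P})>Q_\mu(\omega^{n_P})\}$$
*is a finite test with both properties of Definition 1.*

## 5 Discussion and Extensions

### 5.1 Comparison with the Original Proof

The table lists the steps in Appendices A.1 and A.2 of Pomatto (2017) and what takes their place in the proof of Theorem 1.

| Step | Original proof | This proof |
|---|---|---|
| Finding the prior | Fan's (1953) minimax theorem | One derivative and the finite intersection property |
| Continuity of a strategy's payoff | A lemma for all finite tests, by dominated convergence and Fubini's theorem | Not needed for general strategies in (i); a uniformly convergent series in (ii) |
| Moving between $\Lambda$ and $\overline\Lambda$ | Density of finitely supported priors and continuity of the barycenter map, in both directions | An open set that meets $\overline\Lambda$ meets $\Lambda$ |
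| Measurability of the test | Measurability of deadlines and of sections, then joint measurability of Carathéodory functions | A countable union of Borel rectangles |
| Error bounds | Optimality of the likelihood-ratio event | Inequality (1) |

The original argument establishes Theorems 1 and 2 together. Here Theorem 2 takes a few additional lines.

### 5.2 Non-asymptotic Tests

The same proof applies when the number of observations is fixed, and yields Pomatto's Theorem 9. Say that $\Lambda$ is *$\varepsilon$-testable in $n$ periods* if the test in Definition 1 can be chosen with every $T(\cdot,P)$ measurable with respect to $\mathcal F_n$. Let $\|P-Q\|_n=\max_{E\in\mathcal F_n}|P(E)-Q(E)|$.

**Theorem 3 (Pomatto)** *For each $n$, parts (i) and (ii) of Theorem 1 remain true with "$\varepsilon$-testable in $n$ periods" in place of "$\varepsilon$-testable" and $\|\cdot\|_n$ in place of $\|\cdot\|$.*

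### 5.3 The Role of the Closure

The compactness step produces a prior on $\overline\Lambda$ rather than on $\Lambda$. No proof can avoid this.

**Example 1.** Let $X=\{0,1\}$, let $D$ be the countable set of paths that are eventually zero, and let $\Lambda=\{P:P(D)=1\}$. Any prior that gives probability one to $\Lambda$ has $Q_\mu(D)=1$, so its prediction lies in $\Lambda$.

Nevertheless $\Lambda$ is testable. Let $Q$ be the law of independent fair coin tosses. It is the weak* limit of the laws that toss the coin $n$ times and then output zeros, so $Q\in\overline\Lambda$. Since $Q(D)=0$, the prior $\mu=\delta_Q$ satisfies $\|Q_\mu-P\|=1$ for all $P\in\Lambda$, and Theorem 1 applies.

## A Appendix

### A.1 Preliminaries

We use two standard results.

*Compactness.* If $K$ is compact and metrizable, so is $\Delta(K)$ (Aliprantis and Border, 2006, Theorem 15.11). In particular, $\overline\Lambda$ and $\Delta(\overline\Lambda)$ are compact.

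*Approximation.* If $m$ is a finite measure on $\mathcal B$, then for each $E\in\mathcal B$ and $\eta>0$ there is $A\in\mathcal A$ with $m(E\triangle A)<\eta$ (Halmos, 1950, Section 13, Theorem D). Taking $m=P+Q$, and passing to complements when necessary, gives
$$\|P-Q\|=\sup_{A\in\mathcal A}\,\big(P(A)-Q(A)\big). \tag{2}$$

Now let $\phi:\Omega\to[0,1]$ be $\mathcal F_n$-measurable. It is continuous, so $R\mapsto E_R[\phi]$ is continuous. It is a simple function, so $E_{Q_\mu}[\phi]=\int E_R[\phi]\,d\mu(R)$, which is continuous and affine in $\mu$. Finally,
$$E_P[\phi]-E_Q[\phi]=\int_0^1\big(P(\phi>t)-Q(\phi>t)\big)\,dt\le\|P-Q\|. \tag{3}$$

### A.2 Proof of Theorem 1

**Part (i).** Let $T$ be a finite test with both properties of Definition 1. The second property implies that $\Lambda$ is nonempty. For $P\in\Lambda$, define a continuous affine function on $\Delta(\overline\Lambda)$ by
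$$g_P(\mu)=E_{Q_\mu}[T(\cdot,P)]-\varepsilon .$$
It suffices to find $\mu$ with $g_P(\mu)\le0$ for all $P\in\Lambda$, because (3) then gives
$$\|Q_\mu-P\|\ge E_P[T(\cdot,P)]-E_{Q_\mu}[T(\cdot,P)]\ge1-2\varepsilon .$$
The sets $\{g_P\le0\}$ are closed and $\Delta(\overline\Lambda)$ is compact. So it is enough to satisfy these inequalities for $P$ in an arbitrary finite set $F\subseteq\Lambda$.

Write $x^+=\max\{x,0\}$. Let $\mu$ minimize $\sum_{P\in F}(g_P^+)^2$ over $\Delta(\overline\Lambda)$, and put $a_P=g_P(\mu)^+$. Fix $R\in\Lambda$. Along the segment $(1-s)\mu+s\delta_R$, the objective has a nonnegative right derivative at $s=0$. Since $(x^+)^2$ has derivative $2x^+$, this says that
$$\sum_{P\in F}a_P\big(g_P(\delta_R)-g_P(\mu)\big)\ge0 .$$
Because $a_P\,g_P(\mu)=a_P^2$, we obtain
$$\sum_{P\in F}a_P\big(E_R[T(\cdot,P)]-\varepsilon\big)\ \ge\ \sum_{P\in F}a_P^2\qquad\text{for every }R\in\Lambda .$$
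If some $a_P$ were positive, the strategy that reports each $P\in F$ with probability proportional to $a_P$ would pass with probability greater than $\varepsilon$ under every $R\in\Lambda$. This contradicts nonmanipulability. Hence $g_P(\mu)\le0$ for all $P\in F$.

**Part (ii).** Let $A_1,A_2,\dots$ enumerate $\mathcal A$, and consider the open sets
$$U_k=\{P\in\Delta(\Omega):P(A_k)-Q_\mu(A_k)>1-\varepsilon\}.$$
By (2) they cover $\Lambda$. So the Borel sets $\Lambda_k=(\Lambda\cap U_k)\setminus\bigcup_{j<k}U_j$ partition $\Lambda$. Let $T$ be the indicator of
$$\bigcup_k\,(A_k\times\Lambda_k).$$
This is a finite, nonrandomized test. If $P\in\Lambda_k$, then $P(A_k)>1-\varepsilon$ and $Q_\mu(A_k)<\varepsilon$. The first inequality shows that $T$ does not reject the truth with probability $1-\varepsilon$.

Fix a strategy $\zeta$. Its probability of passing under the law $R$ is
$$v(R)=E_{R\otimes\zeta}[T]=\sum_k\zeta(\Lambda_k)\,R(A_k).$$
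The weights $\zeta(\Lambda_k)$ sum to at most one, so the series converges uniformly and $v$ is continuous. Since $Q_\mu(A_k)<\varepsilon$ whenever $\Lambda_k$ is nonempty,
$$\int v\,d\mu=\sum_k\zeta(\Lambda_k)\,Q_\mu(A_k)<\varepsilon .$$
The open set $\{v<\varepsilon\}$ therefore meets $\overline\Lambda$, and hence meets $\Lambda$. Thus $T$ is $\varepsilon$-nonmanipulable.

**The equivalence.** For necessity, apply (i) with $\varepsilon/2$. For sufficiency, apply (ii) to a prior satisfying $\|Q_\mu-P\|\ge1-\varepsilon/2$ for all $P\in\Lambda$. ■

### A.3 Other Proofs

**Proof of Theorem 2.** Keep the notation of part (ii). Choose $n_k\ge1$ with $A_k\in\mathcal F_{n_k}$. For $P\in\Lambda_k$, put $n_P=n_k$ and
$$L_P=\{\omega:P(\omega^{n_k})>Q_\mu(\omega^{n_k})\}.$$
This event collects the atoms of $\mathcal F_{n_k}$ on which $P-Q_\mu$ is positive, so
$$P(L_P)-Q_\mu(L_P)\ge P(A_k)-Q_\mu(A_k)>1-\varepsilon .$$
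On each $\Lambda_k$, the event $L_P$ is determined by the signs of finitely many continuous functions of $P$. Hence the sets $\Lambda'_j=\{P\in\Lambda:L_P=A_j\}$ are Borel. They partition $\Lambda$ and satisfy $\Lambda_j'\subseteq U_j$. The proof of part (ii) used no other property of the partition. It therefore applies to the indicator of $\bigcup_j(A_j\times\Lambda'_j)$, which is the test in the statement. ■

**Proof of Theorem 3.** If $\phi$ is $\mathcal F_n$-measurable, the events $\{\phi>t\}$ belong to $\mathcal F_n$, so (3) holds with $\|\cdot\|_n$. The proof of (i) is otherwise unchanged. For (ii), enumerate $\mathcal F_n$ instead of $\mathcal A$. The sets $U_k$ cover $\Lambda$ because $\|P-Q_\mu\|_n=\max_{A\in\mathcal F_n}(P(A)-Q_\mu(A))$, and the resulting test uses only the first $n$ observations. ■
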